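# Counting the Replicates Needed to Reconcile the Bayes Factor and Likelihood Ratio for Categorical Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In forensic identification of source problems, a Bayes Factor built on a correct, regular parametric model approaches the true likelihood ratio as subjects are added to the background database. Experts who use different models need not approach the same value, because the number of replicates per subject stays fixed. This article asks how many replicates force all experts to agree. Suppose the evidence consists of $m$ measurements, each falling in one of $k$ categories. Although the likelihood ratio depends on population moments of order $m$, we show that the threshold is $2\sqrt{km/e}$ replicates when $k$ and $m/k$ are large. Above the threshold, for every population and with high probability over the evidence, the limiting Bayes Factors of all priors compatible with the database are simultaneously close to the true likelihood ratio. Below it, for every symmetric Dirichlet population, a parametric model that fits the database perfectly can be wrong by a factor exponential in $k$. The threshold is the same for the specific-source problem and for the common-source problem with samples of comparable size. Strictly fewer replicates suffice if the prior is chosen before the evidence is seen.

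## 1. Introduction

When two statisticians analyze the same data with different priors, the usual reassurance is that enough data will bring them together. This matters in forensic science, where opposing experts may each present a value of evidence to the same court. Ommen and Saunders [13] studied the matter for the common-source and specific-source problems. They wrote the Bayes Factor as a posterior mean of the likelihood ratio function. Under the assumptions of the Bernstein–von Mises Theorem, they concluded that it approaches the true likelihood ratio as the number of background subjects grows.

In their limit, the number of replicates per subject does not grow. Even an infinite database then reveals only some features of the population, and the expert's model supplies the rest. If the model is not known to be correct, agreement depends on how thoroughly each subject was measured. This article determines how thorough is enough for categorical measurements. One might expect that each subject must be measured as often as the evidence was. The answer is instead a constant multiple of the geometric mean of the size of the evidence and the number of categories, and we find the constant.

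Section 2 describes the two problems, and Section 3 defines the statistics being compared. The results and their relation to earlier work are in Section 4, followed by an example in Section 5. All proofs are in the appendices.

## 2. Non-Nested Models for Categorical Evidence

Each measurement falls in one of $k\ge2$ categories. Such data arise, for example, when types of user activity are counted in digital forensics [10]. A subject is a point $a$ of the probability simplex $\Delta\subset\mathbb R^k$, and its measurements are independent with distribution $a$. A vector of counts $x$, of size $|x|=\sum_i x_i$, has probability
$$f(x\mid a)=\frac{|x|!}{\prod_i x_i!}\prod_i a_i^{x_i}.$$
A *population* is any probability measure $G$ on $\Delta$, and $f_G(x)=\int f(x\mid a)\,dG(a)$. The true population is $G_0$, and $f_0=f_{G_0}$. The database $\mathbf X_a$ consists of $N_a$ subjects drawn independently from $G_0$, each measured $w=N_w\ge1$ times.

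### 2.1 Common-Source Models

The evidence is a pair of count vectors $x_b,x_c$ of sizes $N_b,N_c$. Under $M_1$ they come from one subject drawn from $G_0$. Under $M_2$ they come from two independently drawn subjects. For this problem, put $m=N_b+N_c$ and let $\mathbb P$ denote the law of the data under $M_1$.

### 2.2 Specific-Source Models

Here $x_b$ is a sample from a known subject, whose parameter $\theta_b\in\Delta$ has true value $\theta_{b_0}$ with positive entries. The evidence $x_c$ comes from that subject under $M_1$, and from a subject drawn from $G_0$ under $M_2$. As in [13], $N_b$ grows with $N_a$ while $N_c$ stays fixed. For this problem, put $m=N_c$ and let $\mathbb P$ denote the law of the data under $M_2$.

### 2.3 Discussion

In both problems, $\mathbb P$ is the model in which all $m$ unknown-source measurements come from one random subject. We consider only evidence of positive $\mathbb P$-probability. A bound $\mathbb P(E)\le\delta$ transfers to the other model by a change of measure. Under that model, the probability that $E$ occurs and the true likelihood ratio favors that model by a factor of at most $L$ is at most $L\delta$.

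Ommen and Saunders point out that forensic evidence is usually observed before the other data. An expert may therefore choose a model with the evidence already in hand. For this reason our main results concern all priors simultaneously. Section 4.3 shows that the order of observation changes the answer.

## 3. Methods

### 3.1 The Likelihood Ratio

The likelihood ratio functions are
$$\lambda_{cs}(G)=\frac{\int f(x_b\mid a)f(x_c\mid a)\,dG(a)}{f_G(x_b)f_G(x_c)},\qquad \lambda_{ss}(G)=\frac{f(x_c\mid\theta_{b_0})}{f_G(x_c)}.$$
We write $\lambda$ for either one, and $\lambda_0=\lambda(G_0)$ for the true likelihood ratio. With $R_G(x)=f_G(x)/f_0(x)$,
$$\frac{\lambda_{cs}(G)}{\lambda_0}=\frac{R_G(x_b+x_c)}{R_G(x_b)R_G(x_c)},\qquad \frac{\lambda_{ss}(G)}{\lambda_0}=\frac1{R_G(x_c)}.\tag{1}$$

The functions $f(y\mid\cdot)$ with $|y|=w$ span the polynomials of degree at most $w$ on $\Delta$. Hence the populations that give the database its true distribution form the set
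$$\mathcal F=\Big\{G:\int q\,dG=\int q\,dG_0\text{ for all polynomials }q\text{ of degree at most }w\Big\}.$$
Define the *limiting error* of the evidence by
$$\mathcal E=\sup_{G\in\mathcal F}\big|\log\big(\lambda(G)/\lambda_0\big)\big|,$$
with $\mathcal E=\infty$ if a factor in (1) vanishes for some $G\in\mathcal F$. Clearly $\mathcal E=0$ when $w\ge m$.

### 3.2 The Bayes Factor

An expert has a prior $\Pi$ on the set of populations, which is compact in the weak topology. In the specific-source problem the expert also has an independent prior for $\theta_b$. The Bayes Factors of [13] become
$$\beta_{cs}=\frac{\iint f(x_b\mid a)f(x_c\mid a)\,dG(a)\,d\Pi(G\mid\mathbf X_a)}{\int f_G(x_b)f_G(x_c)\,d\Pi(G\mid\mathbf X_a)},\qquad
\beta_{ss}=\frac{\int f(x_c\mid\theta_b)\,d\Pi(\theta_b\mid x_b)}{\int f_G(x_c)\,d\Pi(G\mid\mathbf X_a)}.$$

Call a prior *compatible* if its support meets $\mathcal F$ and, in the specific-source problem, the prior for $\theta_b$ has $\theta_{b_0}$ in its support. These are the priors whose models are not eventually refuted by the known-source data. They include every prior with full support.

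## 4. Relationships between the LR and the BF

It is well known that the influence of a prior can persist in a partially identified model [7, 12]. Our first theorem is the version of this principle needed here. It shows that $\mathcal E$ measures the disagreement that survives an infinite database.

> **Theorem 1 (Limits of the Bayes Factor).** Fix the evidence and let $N_a\to\infty$.
>
> (a) For every compatible prior, $\limsup|\log(\beta/\lambda_0)|\le\mathcal E$ almost surely.
>
> (b) Let $G\in\mathcal F$ satisfy $G\ge\eta G_0$ for some $\eta>0$. There is a finite-dimensional model, identifiable from the database, whose uniform prior is compatible and gives $\beta\to\lambda(G)$ almost surely.

The proof is in Appendix A. Applying (b) to $(1-\eta)G+\eta G_0$ with $\eta$ small shows that the bound in (a) cannot be improved when it is finite.

### 4.1 A Sufficient Number of Replicates

Several earlier results describe what $w$ moments say about a mixture. Li et al. [9] and Tian, Kong and Valiant [16] recover a population of coins to within $O(1/w)$ in transportation distance, and both papers treat multivariate extensions. Ignatiadis and Wager [8] compute intervals for partially identified empirical Bayes quantities by optimization.

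The closest result we know is due to Bogdanov, Mande, Thaler and Williamson [2, Theorem 1.2]. If two exchangeable binary strings of length at least $64m$ have the same law on $w$ coordinates, then their laws on $m$ coordinates are within $O(m^{3/2})e^{-w^2/(1156m)}$ in total variation. Thus the square-root scale is known for $k=2$ and a fixed pair of laws. To control $\mathcal E$ we need relative errors, for a population that may depend on the evidence, with the exact exponential dependence on $k$. Put
$$w^*=2\sqrt{km/e}.$$

> **Theorem 2 (Agreement of All Experts).** In either problem, for all $k,m,w$, every population $G_0$ and $0<\varepsilon\le1$,
> $$\mathbb P(\mathcal E>\varepsilon)\le\frac{2^{22}\,k}{\varepsilon^2}\Big(\frac{w^*}{w}\Big)^{k+1}.$$

The proof is in Appendix B. No smoothness or other regularity of $G_0$ is assumed. If $w\ge(1+\delta)w^*$ for a fixed $\delta>0$, then $\mathcal E$ is exponentially small in $k$, except with exponentially small probability. For fixed $k$, we have $\mathcal E\to0$ in probability whenever $w/\sqrt m\to\infty$.

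The proof is constructive. Inequality (6) below encloses each $f_G(x)$ between explicit functions of the cell probabilities of the database. This gives an interval for the likelihood ratio that involves no prior and contains every compatible expert's limit.

### 4.2 Sharpness of the Threshold

We now show that the constant $2/\sqrt e$ cannot be lowered. Let $\mathcal F'=\{G\in\mathcal F:G\ge G_0/2\}$. By Theorem 1(b), each $\lambda(G)$ with $G\in\mathcal F'$ is the limit of a parametric Bayes Factor.

> **Theorem 3 (Disagreement below the Threshold).** Fix $\alpha>0$ and let $G_0$ be the Dirichlet$(\alpha,\dots,\alpha)$ distribution. Let $k\to\infty$, $m/k\to\infty$ and $w/w^*\to\rho\in(0,1)$.
>
> (a) In the specific-source problem,
> $$\inf_{G\in\mathcal F'}\lambda(G)/\lambda_0=\rho^{\,k+o_{\mathbb P}(k)}.$$
>
> (b) In the common-source problem, suppose $N_b/m\to t\in(0,1)$ and put $\rho_0=\max(\sqrt t,\sqrt{1-t})$. If $\rho>\rho_0$, then
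> $$\sup_{G\in\mathcal F'}\lambda(G)/\lambda_0=\rho^{-k+o_{\mathbb P}(k)}.$$
> If $\rho\le\rho_0$, the supremum is at least $\rho_0^{-k+o_{\mathbb P}(k)}$.

The proof is in Appendix C. Since $\mathcal F'$ grows as $w$ decreases, exponentially large errors occur whenever $\limsup w/w^*<1$.

The constant is easiest to interpret when $\alpha=1/2$. A population in $\mathcal F$ can hide an atom of mass about $(2k/(ew))^k$ at a typical point. A subject located near the observed frequencies explains the evidence about $(em/k)^{k/2}$ times better than a random subject does. The product of these two quantities is $(w^*/w)^k$. Theorem 2 shows that, on the exponential scale, no other alteration of any population does more.

### 4.3 Priors Chosen before the Evidence

The atom just described is placed after seeing the evidence. Without that freedom, fewer replicates are enough.

> **Theorem 4 (Priors Fixed in Advance).** Consider either problem and let $k\to\infty$.
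>
> (a) Suppose $\liminf w/\sqrt{km}>1$. For any populations $G_0$, any compatible priors not depending on the evidence, and every $\varepsilon>0$,
> $$\limsup_{N_a\to\infty}\ \mathbb P\big(|\log(\beta/\lambda_0)|>\varepsilon\big)\longrightarrow0.$$
>
> (b) Let $G_0$ be uniform on $\Delta$. Put $N=\min(N_b,N_c)$ in the common-source problem and $N=N_c$ in the specific-source problem. If $N/k\to\infty$ and $w\le\sqrt{kN}/12$, there are compatible priors, not depending on the evidence, for which
> $$\lim_{N_a\to\infty}\beta/\lambda_0=e^{k/5}(1+o_{\mathbb P}(1)).$$

The proof is in Appendix D. Since $2/\sqrt e\approx1.213$, there is a range of $w$ in which Theorems 3 and 4(a) both apply. In that range, each compatible prior gives nearly the right value for most evidence. Yet for most evidence, some compatible prior is wrong by an exponential factor.

## 5. Example

Let $k=2$ and $w=5$, and let the probability of the first category have the arcsine distribution, Beta$(1/2,1/2)$. Consider the common-source evidence $x_b=(3,7)$ and $x_c=(7,3)$. The two discrete populations in Table 1 are the Gauss and Lobatto quadrature rules for the arcsine distribution. Both are exact through degree five, so both belong to $\mathcal F$.

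**Table 1.** Three populations that generate the same distribution of databases.

| Population | Atoms | Weights | $\lambda_{cs}$ |
|---|---|---|---|
| True (arcsine) | none | | $184756/572^2\approx0.565$ |
| Expert 1 | $\frac{2-\sqrt3}4,\ \frac12,\ \frac{2+\sqrt3}4$ | $\frac13,\frac13,\frac13$ | $349526/406^2\approx2.120$ |
| Expert 2 | $0,\ \frac14,\ \frac34,\ 1$ | $\frac16,\frac13,\frac13,\frac16$ | $39366/738^2\approx0.072$ |

The experts support opposite propositions, and no number of additional subjects can refute either of them.

For a larger design, take $k=100$ and $m=10{,}000$, so that $w^*\approx1213$. With $w=1700$, Theorem 2 gives $\mathbb P(\mathcal E>0.01)<0.007$. Background samples about one sixth the size of the evidence then bring every limiting Bayes Factor within about one percent of the true likelihood ratio, with probability above $0.99$, whatever the population.

## 6. Conclusions

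Without a trusted parametric model, reconciling the Bayes Factor with the likelihood ratio requires enough replicates as well as enough subjects. For categorical evidence the required number is asymptotically $2\sqrt{km/e}$, a vanishing fraction of the size of the evidence.

As in [13], the number of subjects tends to infinity first. We have not determined how many subjects are needed to approach the limit, and that number may be very large. For priors fixed in advance, Theorem 4 determines the order $\sqrt{km}$ (with samples of comparable size in the common-source problem), but not the best constant.

## Appendix A. Bayes Factor Limits

*Proof of Theorem 1.* (a) For i.i.d. observations with finitely many values, the posterior for the cell probabilities is almost surely consistent at every point in the support of the prior [6]. Apply this to the image of $\Pi$ under the continuous map $G\mapsto(f_G(y))_{|y|=w}$.

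A closed set of populations disjoint from $\mathcal F$ has a compact image that omits the true cell probabilities, so its posterior mass tends to zero. Hence, almost surely, every weak limit point $\Pi^*$ of $\Pi(\cdot\mid\mathbf X_a)$ is carried by $\mathcal F$. The same consistency result shows that the numerator of $\beta_{ss}$ tends to $f(x_c\mid\theta_{b_0})$.

Along a subsequence converging to $\Pi^*$, we therefore have
$$\frac{\beta_{cs}}{\lambda_0}\to\frac{\int R_G(x_b+x_c)\,d\Pi^*}{\int R_G(x_b)R_G(x_c)\,d\Pi^*},\qquad\frac{\beta_{ss}}{\lambda_0}\to\frac1{\int R_G(x_c)\,d\Pi^*},\tag{2}$$
provided the denominators are positive. They are positive if $\mathcal E<\infty$, and then (1) shows that each limit is a weighted average of $\lambda(G)/\lambda_0$ over $\mathcal F$. This is the limiting form of the posterior mean identity of [13]. Part (a) follows by compactness.

(b) Let $\Theta$ consist of the polynomials $\theta$ of degree at most $w$, regarded as functions on the support of $G_0$, such that $\int\theta\,dG_0=0$ and $|\theta|\le\eta/2$. This is a compact ball in a finite-dimensional space, and each $G_\theta=G+\theta G_0$ is a population.

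If $G_\theta$ and $G_{\theta'}$ have the same moments through degree $w$, then $\int(\theta-\theta')^2dG_0=0$, so $\theta=\theta'$. The model is thus identifiable and meets $\mathcal F$ only at $G$. For its uniform prior, $\Pi^*$ must be the point mass at $G$. Since $R_G\ge\eta$, (2) applies and gives $\beta\to\lambda(G)$. ∎

## Appendix B. Agreement Proofs

We move the problem to the sphere, where each multinomial probability is the square of a monomial, and truncate the harmonic expansion of that monomial. This extends the random-walk method for approximating $t^m$ by Chebyshev polynomials (see [14]), which also motivated [2]. The main step is to majorize the squared remainder by a polynomial of low degree, using the idea behind Aronszajn's description of products of reproducing kernels [1]. A Euclidean analogue of our problem, one-sided band-limited approximation of a Gaussian, is treated in [3].

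Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^k$. We use the following standard facts [4, Chapter 1]. The space $\mathcal H_j$ of spherical harmonics of degree $j$ has dimension $D_j$ and reproducing kernel $D_jC_j(u\cdot v)$. Here $C_j$ is a polynomial of degree $j$ with $|C_j|\le C_j(1)=1$ on $[-1,1]$. For $j\ge1$,
$$D_j=\binom{j+k-2}{k-2}+\binom{j+k-3}{k-2},\qquad\bar D_j:=\sum_{i\le j}D_i=\binom{j+k-1}{k-1}+\binom{j+k-2}{k-1}.\tag{3}$$
Also $tC_0=C_1$, and for $j\ge1$,
$$tC_j=p_jC_{j+1}+q_jC_{j-1},\qquad p_j=\frac{j+k-2}{2j+k-2},\quad q_j=\frac{j}{2j+k-2}.$$

Let $(J_s)$ be the Markov chain that moves from $0$ to $1$, and from $j\ge1$ up or down with probabilities $p_j,q_j$. If $P_s(i,j)$ are its $s$-step transition probabilities, the recurrence gives
$$t^sC_i(t)=\sum_jP_s(i,j)C_j(t).\tag{4}$$
Unless stated otherwise $J_0=0$, and we put $c_j=\Pr(J_m=j)$. Finally, define
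$$L_j=\frac{32(j+k)^2}k,\qquad\omega_s=\frac{L_w}{(L_w+s)(L_w+s+1)},\qquad\kappa_j=\frac1{D_j}\sum_{i\le w}D_i\sum_{s\ge0}\omega_sP_s(i,j).$$
The weights $\omega_s$, $s\ge0$, sum to one, and every $\kappa_j$ is positive.

> **Lemma B.1.** With sums over count vectors $x$ of size $m$,
> $$\sup_{G\in\mathcal F}\sum_x\big(\sqrt{f_G(x)}-\sqrt{f_0(x)}\big)^2\le4\sum_{j>w}c_j,\qquad\sum_x\sup_{G\in\mathcal F}\big(\sqrt{f_G(x)}-\sqrt{f_0(x)}\big)^2\le4\sum_{j>w}\frac{c_j}{\kappa_j}.$$

*Proof.* Let $\tilde G$ be the law of $(\pm\sqrt{a_1},\dots,\pm\sqrt{a_k})$, where $a\sim G$ and the signs are independent and fair. Write $\|\cdot\|_G$ for the norm of $L^2(\tilde G)$. A monomial with an odd exponent has $\tilde G$-integral zero. Consequently, each polynomial of degree at most $2w$ has the same $\tilde G$-integral for all $G\in\mathcal F$.

Put $\psi_x(u)=(m!/\prod_ix_i!)^{1/2}\prod_iu_i^{x_i}$, so that $\sqrt{f_G(x)}=\|\psi_x\|_G$. The multinomial theorem and (4) give
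$$\sum_x\psi_x(u)\psi_x(v)=(u\cdot v)^m=\sum_jc_jC_j(u\cdot v).$$
Let $\psi_{x,j}$ be the orthogonal projection of $\psi_x$ onto $\mathcal H_j$ in $L^2(\sigma)$. Projecting in each variable yields
$$\sum_x\psi_{x,i}(u)\psi_{x,j}(v)=\mathbf 1\{i=j\}\,c_jC_j(u\cdot v).\tag{5}$$

Write $\psi_x=\varphi_x+r_x$, where $\varphi_x=\sum_{j\le w}\psi_{x,j}$. The number $A_x=\|\varphi_x\|_G$ is the same for all $G\in\mathcal F$, and $|\sqrt{f_G(x)}-A_x|\le\|r_x\|_G$. Therefore
$$\big(\sqrt{f_G(x)}-\sqrt{f_0(x)}\big)^2\le2\|r_x\|_G^2+2\|r_x\|_{G_0}^2.$$
By (5), $\sum_xr_x(u)^2=\sum_{j>w}c_j$ at every point of the sphere. This proves the first inequality.

For the second, put
$$K=\sum_{i\le w}D_iC_i,\qquad\Psi(t)=\sum_{s\ge0}\omega_st^s,\qquad h_x=\sum_{j>w}\psi_{x,j}/\kappa_j.$$
By (4), $K\Psi=\sum_j\kappa_jD_jC_j$, and the series converges uniformly. The integral operator with this kernel multiplies $\mathcal H_j$ by $\kappa_j$, so
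$$r_x(u)=\int K(u\cdot v)\Psi(u\cdot v)h_x(v)\,d\sigma(v).$$
Now $\Psi(u\cdot v)=\langle\xi(u),\xi(v)\rangle$, where $\xi(u)=(\sqrt{\omega_s}\,u^{\otimes s})_{s\ge0}$ is a unit vector in a Hilbert space. By Cauchy–Schwarz,
$$\begin{aligned}r_x(u)^2\le S_x(u)&:=\Big\|\int K(u\cdot v)h_x(v)\xi(v)\,d\sigma(v)\Big\|^2\\&=\iint K(u\cdot v)K(u\cdot v')\Psi(v\cdot v')h_x(v)h_x(v')\,d\sigma(v)\,d\sigma(v').\end{aligned}$$
The function $S_x$ is a polynomial in $u$ of degree at most $2w$. Thus $B_x=(\int S_x\,d\tilde G)^{1/2}$ is also the same for all $G\in\mathcal F$, and
$$\big|\sqrt{f_G(x)}-A_x\big|\le B_x\qquad\text{for every }G\in\mathcal F.\tag{6}$$

It remains to compute $\sum_xB_x^2$. By (5),
$$\sum_xh_x(v)h_x(v')=\sum_{j>w}c_j\kappa_j^{-2}C_j(v\cdot v').$$
It follows that $\sum_xS_x$ is rotation invariant, and hence equal everywhere on the sphere to its $\sigma$-average. Using $\int K(u\cdot v)K(u\cdot v')\,d\sigma(u)=K(v\cdot v')$, that average is
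$$\sum_{j>w}\frac{c_j}{\kappa_j^2}\iint(K\Psi)(v\cdot v')\,C_j(v\cdot v')\,d\sigma(v)\,d\sigma(v')=\sum_{j>w}\frac{c_j}{\kappa_j}.$$
So $\sum_xB_x^2=\sum_{j>w}c_j/\kappa_j$, whatever $G_0$ is. Applying (6) to $G$ and to $G_0$ completes the proof. ∎

> **Lemma B.2.** For $j>w$, we have $1/\kappa_j\le3072\,k\,(j/w)^{k+1}$.

*Proof.* Start the chain at any $i\le w$, and let $T$ be its hitting time of $2j$. A one-step calculation shows that $J_s(J_s+k-2)-(k-1)s$ is a martingale. Optional stopping gives
$$\mathrm E\,T\le\frac{2j(2j+k-2)}{k-1}\le\frac{8(j+k)^2}k=\frac{L_j}4.$$
Hence $\Pr(T>L_j)\le1/4$.

Let $V\ge1$ be the number of visits to $j$ before $T$. For $l\ge j$ we have $q_l/p_l\ge j/(j+k)$. By the gambler's ruin formula, the chain at $j+1$ reaches $2j$ before $j$ with probability
$$\Big(\sum_{h=0}^{j-1}\prod_{l=j+1}^{j+h}\frac{q_l}{p_l}\Big)^{-1}\le\frac k{j+k}\Big(1-\Big(\frac j{j+k}\Big)^j\Big)^{-1}\le\frac{3k}{2(j+k)},$$
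where we used $(1+k/j)^j\ge3$. This also bounds the probability that any given visit to $j$ is the last before $T$. Therefore $\Pr\big(V\le(j+k)/(3k)\big)\le1/2$.

With probability at least $1/4$, there are thus more than $(j+k)/(3k)$ visits to $j$ at times $s$ with $s+1\le L_j$. At such times $\omega_s\ge L_w/(4L_j^2)$. Hence
$$\sum_s\omega_sP_s(i,j)\ge\frac14\cdot\frac{j+k}{3k}\cdot\frac{L_w}{4L_j^2}=\frac{(w+k)^2}{1536\,(j+k)^3}.$$
By (3),
$$\frac{D_j}{\bar D_w}\le\frac{2k}{j+k}\prod_{l=1}^{k-1}\frac{j+l}{w+l}\le\frac{2k}{j+k}\Big(\frac jw\Big)^{k-1}.$$
Combine the last two displays with $(j+k)/(w+k)\le j/w$. ∎

> **Lemma B.3.** For all integers $n,s\ge0$, we have $\mathrm E\,J_s^{2n}\le s^n\prod_{i=0}^{n-1}(k-1+2i)$.

*Proof.* Expand $(j\pm1)^{2n}$ and use $(p_j-q_j)j\le(k-2)/2$. This gives
$$\mathrm E\big[J_{s+1}^{2n}\mid J_s=j\big]\le\sum_{l=0}^n\binom{2n}{2l}\Big(1+\frac{(k-2)l}{2n-2l+1}\Big)j^{2n-2l},$$
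which also holds at $j=0$ with $0^0=1$. Define
$$b_{n,l}=\binom nl\prod_{i=n-l}^{n-1}(k-1+2i)=\binom{2n}{2l}(2l-1)!!\prod_{i=n-l}^{n-1}\Big(1+\frac{k-2}{2i+1}\Big).$$
The $l$th coefficient in the previous display is at most $b_{n,l}$. Both equal one at $l=0$. For $l\ge1$, keep only the factor $i=n-l$ in the last product and use $(2l-1)!!\ge l$.

We now use induction on $s$, for all $n$ at once. The case $s=0$ is clear, and
$$\mathrm E\,J_{s+1}^{2n}\le\sum_{l=0}^nb_{n,l}\,s^{n-l}\prod_{i=0}^{n-l-1}(k-1+2i)=(s+1)^n\prod_{i=0}^{n-1}(k-1+2i).\qquad∎$$

> **Lemma B.4.** Let $x$ have a fixed size at most $m$ and distribution $f_0$. Then
> $$\mathrm E\sup_{G\in\mathcal F}\big(\sqrt{R_G(x)}-1\big)^2\le12288\,k\,(w^*/w)^{k+1}.\tag{7}$$
> If $\zeta=w^2/(km)\ge1$, then also
> $$\sup_{G\in\mathcal F}\mathrm E\big(\sqrt{R_G(x)}-1\big)^2\le4\big(\zeta e^{1-\zeta}\big)^{k/2}.\tag{8}$$

*Proof.* Both right sides decrease when $m$ is reduced, so we may assume $|x|=m$. Put $n=\lceil(k+1)/2\rceil$. Then
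$$\frac1n\sum_{i=0}^{n-1}\log(k-1+2i)\le\frac1{2n}\int_{k-1}^{k-1+2n}\log t\,dt\le\frac1k\int_k^{2k}\log t\,dt=\log\frac{4k}e.$$
For odd $k$, the middle interval is $[k-1,2k]$, and the second inequality holds by monotonicity. For even $k$, it is $[k-1,2k+1]$, and the inequality holds by concavity.

Lemma B.3 and Lyapunov's inequality now give $\mathrm E\,J_m^{k+1}\le(4km/e)^{(k+1)/2}=(w^*)^{k+1}$. Together with Lemmas B.1 and B.2, this proves (7).

Summing the bounds of Lemma B.3 gives $\mathrm E\,e^{tJ_m^2/m}\le(1-2t)^{-k/2}$ for $0\le t<1/2$. With $t=(1-1/\zeta)/2$, Markov's inequality yields $\Pr(J_m>w)\le(\zeta e^{1-\zeta})^{k/2}$. The first part of Lemma B.1 then proves (8). ∎

*Proof of Theorem 2.* At most three count vectors appear in (1). Under $\mathbb P$, each has size at most $m$ and distribution $f_0$. If $|\sqrt R-1|\le\varepsilon/8$, then $|\log R|\le2\varepsilon/7$. So $\mathcal E\le6\varepsilon/7$ unless $\sup_{G\in\mathcal F}|\sqrt{R_G}-1|>\varepsilon/8$ at one of these vectors. Apply (7), Markov's inequality and a union bound, noting that $3\cdot64\cdot12288<2^{22}$. ∎

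## Appendix C. Sharpness Proofs

Throughout this appendix, $G_0$ is Dirichlet$(\alpha,\dots,\alpha)$. The image of $\sigma$ under $u\mapsto u^2=(u_1^2,\dots,u_k^2)$ is the Dirichlet$(1/2,\dots,1/2)$ distribution, which we call $\nu$. Let $g=dG_0/d\nu$, so that $g(a)\propto\prod_ia_i^{\alpha-1/2}$. Put $s=\lceil\alpha-1/2\rceil\ge0$.

The first lemma starts from the classical argument bounding the weight of a node in a spherical design [5]. That argument alone loses a factor $2^k$, because an interior point of the simplex has $2^k$ preimages on the sphere. We recover this factor by localizing near one preimage.

> **Lemma C.1.** Let $v$ be an interior point of $\Delta$, let $d\ge1$ be an integer, and put $n=w+sk+d$. Some $G\in\mathcal F$ has an atom at $v$ of mass at least
> $$M=\frac{2^{k-1}g(v)}{\bar D_n}\prod_{i=1}^k\Big(1+\frac1{dv_i}\Big)^{-2}.$$

*Proof.* First let $Q$ be any polynomial of degree at most $2n$ that is nonnegative on the sphere. For each unit vector $z$,
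$$Q(z)\le\bar D_n\int Q\,d\sigma.\tag{9}$$
To see this, average $Q$ over the orthogonal maps fixing $z$. The result is a polynomial in $t=u\cdot z$ that is nonnegative on $[-1,1]$. By the Markov–Lukács theorem [15, §1.21], it equals $A(t)^2+(1-t^2)B(t)^2$ for real polynomials with $\deg A\le n$. The reproducing property and Cauchy–Schwarz give $Q(z)=A(1)^2\le\bar D_n\int A(u\cdot z)^2d\sigma(u)$, which proves (9).

Now let $q$ be nonnegative on $\Delta$ and of degree at most $w$. Put $z_i=\sqrt{v_i}$ and
$$Q(u)=q(u^2)\,(u\cdot z)^{2d}\prod_i(u_i^2/v_i)^s,$$
so that $Q(z)=q(v)$. In $\int Q\,d\sigma$, we may replace $(u\cdot z)^{2d}$ by its average over sign changes of the coordinates of $u$. Since $t^{2d}\le e^{2d(|t|-1)}\le2e^{-2d}\cosh(2dt)$, this average is at most
$$2e^{-2d}\prod_i\cosh(2du_iz_i)=2^{1-k}\prod_i\Big[e^{-d(|u_i|-z_i)^2}+e^{-d(|u_i|+z_i)^2}\Big].$$
Also, with $\gamma=2s+1-2\alpha\in[0,2)$, we have almost everywhere
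$$\prod_i(u_i^2/v_i)^s=\frac{g(u^2)}{g(v)}\prod_i(|u_i|/z_i)^\gamma.$$

For $y\ge0$ and $b>0$, the number $(y/b)^2$ is at most each of $(1+b^{-2})(1+(y-b)^2)$ and $(1+b^{-2})(1+y^2)$. The first bound is Cauchy–Schwarz applied to $y/b=1+(y-b)/b$. Both bounds exceed one, so they also bound $(y/b)^\gamma$. Consequently
$$(y/b)^\gamma\big[e^{-(y-b)^2}+e^{-(y+b)^2}\big]\le(1+b^{-2})(1+e^{-b^2})\le(1+b^{-2})^2.$$
Use this in each coordinate, with $y=\sqrt d\,|u_i|$ and $b=\sqrt d\,z_i$. Then (9) gives $Mq(v)\le\int q\,dG_0$.

The linear functional $q\mapsto\int q\,dG_0-Mq(v)$ is therefore positive on the polynomials of degree at most $w$. These form a subspace of $C(\Delta)$ containing the constants. By the Riesz extension and representation theorems, the functional is integration against a nonnegative measure $G'$. Take $G=G'+M\delta_v$. ∎

> **Lemma C.2.** Under the assumptions of Theorem 3, if $x$ has size $m$ and distribution $f_0$, then $\sup_{G\in\mathcal F'}R_G(x)=\rho^{-k+o_{\mathbb P}(k)}$.

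*Proof.* The upper bound follows from (7), the inequality $R\le2+2(\sqrt R-1)^2$, and Markov's inequality.

For the lower bound, put $y_i=x_i+\alpha$, $Y=m+k\alpha$, $v_i=y_i/Y$ and $d=\lceil\sqrt{kw}\rceil$. Since $w/k\to\infty$ and $w/m\to0$, we have $k/d\to0$, $n+k=(1+o(1))w$, and eventually $d\le Y$. The population in Lemma C.1 satisfies
$$R_G(x)\ge Mf(x\mid v)/f_0(x).$$

By Bayes' theorem, $g(v)f(x\mid v)/f_0(x)$ is the $\nu$-density at $v$ of the Dirichlet$(y_1,\dots,y_k)$ distribution. Write Stirling's formula as $\Gamma(y)=\sqrt{2\pi}\,y^{y-1/2}e^{-y+\vartheta(y)}$, where $0<\vartheta(y)<1/(12y)$. The density is
$$\begin{aligned}\frac{\pi^{k/2}\Gamma(Y)}{\Gamma(k/2)}\prod_i\frac{v_i^{y_i-1/2}}{\Gamma(y_i)}&=\sqrt{\frac e2}\Big(\frac{eY}k\Big)^{\frac{k-1}2}e^{\vartheta(Y)-\vartheta(k/2)-\sum_i\vartheta(y_i)}\\&\ge\Big(\frac{em}k\Big)^{\frac{k-1}2}\exp\Big(-\sum_i\frac1{12y_i}\Big).\end{aligned}$$

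Since $y_i\ge\alpha$ and $y_i\ge dv_i$, we have $1/y_i\le(1+1/\alpha)\log(1+1/(dv_i))$. By (3), $\bar D_n\le2\big(e(n+k)/(k-1)\big)^{k-1}$. Hence, for a constant $C_\alpha$,
$$R_G(x)\ge\frac12\Big[\Big(1-\frac1k\Big)\frac{w^*}{n+k}\Big]^{k-1}e^{-C_\alpha\Omega},\qquad\Omega=\sum_i\log\Big(1+\frac1{dv_i}\Big).$$
The expression in square brackets tends to $1/\rho$.

To bound $\Omega$, put $\tau=\min(1,\alpha)/2$ and use $\log(1+t)\le t^\tau/\tau$. If $a$ is the subject that generated $x$, then $v_i=\mathrm E[a_i\mid x]$. By Jensen's inequality,
$$\mathrm E\,v_i^{-\tau}\le\mathrm E\,a_i^{-\tau}=\frac{\Gamma(\alpha-\tau)\Gamma(k\alpha)}{\Gamma(\alpha)\Gamma(k\alpha-\tau)}=O(k^\tau).$$
Thus $\mathrm E\,\Omega=O(k(k/d)^\tau)=o(k)$. Finally, replacing $G$ by $(G+G_0)/2\in\mathcal F'$ loses at most a factor of two. ∎

*Proof of Theorem 3.* Part (a) follows from (1) and Lemma C.2.

For (b), first let $\rho>\rho_0$. Apply (7) with $N_b$ and then $N_c$ in place of $m$. Both bounds tend to zero, so $R_G(x_b)$ and $R_G(x_c)$ tend to one in probability, uniformly over $\mathcal F$. The claim follows from (1) and Lemma C.2, applied to $x_b+x_c$.

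If $\rho\le\rho_0$, choose $\rho'\in(\rho_0,1)$ and put $w'=\lceil\rho'w^*\rceil$. Eventually $w'\ge w$, so the set $\mathcal F'$ for $w'$ is contained in the one for $w$. The supremum is therefore at least $(\rho')^{-k+o_{\mathbb P}(k)}$. Let $\rho'$ decrease to $\rho_0$. ∎

## Appendix D. Proofs for Priors Fixed in Advance

*Proof of Theorem 4(a).* We may assume $\varepsilon\le1$. Fix $k$ and a sequence of known-source data for which the conclusions of Appendix A hold. The evidence is independent of these data and takes finitely many values. Choose a subsequence along which the conditional probability of $|\log(\beta/\lambda_0)|>\varepsilon$ tends to its upper limit and the posterior converges to some $\Pi^*$. The population $\bar G=\int G\,d\Pi^*(G)$ belongs to $\mathcal F$ and does not depend on the evidence.

In the common-source problem, assume by symmetry that $N_c\le m/2$. Consider the event on which each of
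$$\big|\sqrt{R_{\bar G}(x_b+x_c)}-1\big|,\qquad\big|\sqrt{R_{\bar G}(x_b)}-1\big|,\qquad\sup_{G\in\mathcal F}\big|\sqrt{R_G(x_c)}-1\big|$$
is at most $\varepsilon/8$. On this event, the denominator in (2) is within a factor $e^{2\varepsilon/7}$ of $R_{\bar G}(x_b)$. So the logarithm of the limit in (2) has absolute value at most $6\varepsilon/7$.

For large $k$ we have $\zeta=w^2/(km)\ge1$. Apply (8) to the first two quantities, and (7) with $N_c$ in place of $m$ to the third. The event fails with probability at most
$$\frac{64}{\varepsilon^2}\Big[8\big(\zeta e^{1-\zeta}\big)^{k/2}+12288\,k\,(2/e)^{(k+1)/2}\Big].$$
In the specific-source problem only $R_{\bar G}(x_c)$ is involved, so the same bound holds by (8).

The reverse Fatou lemma removes the conditioning on the known-source data. The bound tends to zero as $k\to\infty$, because $\liminf\zeta>1$. ∎

*Proof of Theorem 4(b).* By Carathéodory's theorem, some $H\in\mathcal F$ is supported on at most $\binom{w+k-1}{k-1}\le\big(e(w+k)/(k-1)\big)^{k-1}$ points. For a size $\ell\ge N$, let $U$ be the set of count vectors $x$ of size $\ell$ such that $\|x-\ell a\|_1\le2\sqrt{k\ell}$ for some atom $a$ of $H$.

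Under $f(\cdot\mid a)$, the mean of $\|x-\ell a\|_1$ is at most $\sum_i\sqrt{\ell a_i}\le\sqrt{k\ell}$. Changing one measurement changes this norm by at most two. By the bounded differences inequality [11], the norm exceeds its mean by $r$ with probability at most $e^{-r^2/(2\ell)}$. Therefore $f_H(U^c)\le e^{-k/2}$.

On the other hand, $f_0$ is uniform on the $\binom{\ell+k-1}{k-1}\ge\ell^{k-1}/(k-1)!$ count vectors of size $\ell$. Place a unit cube around the first $k-1$ coordinates of each count vector that is within $2\sqrt{k\ell}$ of a given $\ell a$. These cubes have disjoint interiors and lie in an $\ell^1$ ball of volume $(4\sqrt{k\ell}+k)^{k-1}/(k-1)!$. Thus
$$f_0(U)\le\Big[\frac{e(w+k)}{k-1}\cdot\frac{4\sqrt{k\ell}+k}{\ell}\Big]^{k-1}\le\big(e/3+o(1)\big)^{k-1}\to0.$$
By Markov's inequality on $U^c$,
$$f_0\big(R_H>e^{-k/4}\big)\le f_0(U)+e^{k/4}f_H(U^c)\to0.$$

Put $\eta=e^{-k/5}$ and $G=\eta G_0+(1-\eta)H$. Then $R_G=\eta(1+o_{\mathbb P}(1))$ at each count vector in (1). In both problems this gives $\lambda(G)/\lambda_0=\eta^{-1}(1+o_{\mathbb P}(1))$. The prior constructed from $G$ in Theorem 1(b) does not depend on the evidence, and its Bayes Factor converges to $\lambda(G)$. ∎
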